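\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\spow}[2]{\lfloor #1\rceil^{#2}}

\title{Limits of Quasiconvex Lyapunov Analysis for Implicit Discretization---a Planar Converse and the Exact Super-Twisting Gain Bound for Variable Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability proof by Seeber and Andritsch for the implicit super-twisting controller rests on a strict Lyapunov function with convex sublevel sets. This paper determines how far that argument reaches. For planar Filippov inclusions, such a function is shown to exist if and only if the implicit Euler method is globally asymptotically stable, uniformly over all sequences of step sizes and robustly to small state errors. Robustness is automatic for locally Lipschitz systems. Examples show that this converse fails in every dimension above two, and also in the plane if only constant steps are admitted. For the perturbed super-twisting loop, the exact gain bound for quasiconvexity and for variable-step stability is computed. It lies strictly below the bound of Seeber and Andritsch, yet excludes some gains that are stabilizing in continuous time. Above it, an unsaturated controller that knows each sampling interval when it begins attains the optimal worst-case accuracy under arbitrary aperiodic sampling with bounded intervals. Below a second explicit bound, that controller loses this accuracy.
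\end{abstract}

\section{Introduction}

Sliding mode controllers reject disturbances by discontinuous feedback, and their explicit discretization typically causes chattering. Implicit discretization avoids this effect \citep{acary2010}, but its stability needs a separate proof. For the super-twisting controller of \cite{levant1993}, such a proof was given in the unperturbed case by \cite{brogliato2020}. They used the fact that a Lyapunov function with convex sublevel sets, i.e., a quasiconvex one, also decreases along implicit steps.

\cite{seeber2025} extended this argument to nonsmooth functions. They applied it to the Lyapunov function from \citep{seeber2017} and to a controller that also appears in \citep{andritsch2024}. For sampling time $T$ and disturbance slope bound $L$, they obtained the optimal accuracy $LT^2$ under the gain conditions
\begin{equation}\label{eq:old}
k_1>\sqrt{k_2+L},\qquad k_2>L.
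\end{equation}
\cite{zapf2026} recently carried the approach over to a third-order loop. The available Lyapunov function was not known to be quasiconvex, so they had to find and certify a new one by computer.

In these works, quasiconvexity is a sufficient condition, and it is unclear how much is lost by imposing it. General converse theorems \citep{clarke1998,teel2000} do not yield convex sublevel sets. Convex Lyapunov functions exist for all asymptotically stable linear inclusions \citep{molchanov1989}, whereas nonlinear systems may obstruct them \citep{jongeneel2024}. For the super-twisting loop, an exact continuous-time stability criterion is known \citep{seeber2018}, but it does not tell which gains admit a quasiconvex function.

The present paper shows that, in the plane, quasiconvex Lyapunov functions exactly characterize robust stability of the implicit Euler method with variable steps. Two examples show that neither the dimension nor the variability of the steps can be relaxed. For the super-twisting loop, the exact bound $\kappa<\sqrt{k_2+L}$ on $k_1$ is derived. Below it, the variable-step discretization has periodic solutions, even at some gains for which the continuous-time loop is finite-time stable. Above it, the accuracy guarantee for the unsaturated controller extends to aperiodic sampling with known interval lengths.

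Section~\ref{sec:problem} formulates the problem. Sections~\ref{sec:general} and~\ref{sec:sta} state the results for general inclusions and for the super-twisting loop. They are proven in Sections~\ref{sec:derivation} and~\ref{sec:analysis}, using lemmas whose proofs are collected in the appendix. Section~\ref{sec:conclusion} summarizes and lists open questions.

\textbf{Notation:} $\BB$ is the closed Euclidean unit ball, $\co$ is the convex hull, and $\partial V$ is Clarke's generalized gradient. The comparison function classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Write $\spow{y}{1/2}=|y|^{1/2}\operatorname{sign}y$, and $\spow{y}{0}$ for the set-valued sign with $\spow{0}{0}=[-1,1]$. Lipschitz continuity of set-valued maps refers to the Hausdorff distance. An \emph{annulus} is a set $\{2^j\le\|\x\|\le2^{j+1}\}$ with $j\in\mathbb Z$. A \emph{margin} is a continuous positive definite function on $\RR^n$. Given a positive bound on each annulus, there is a margin below all of these bounds.

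\section{Motivation and Problem Statement}\label{sec:problem}

\subsection{Implicit Super-Twisting Control}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=u+w,\qquad u(t)=u_k\quad\text{for }t\in[t_k,t_{k+1}),
\end{equation}
where the disturbance $w$ has Lipschitz constant $L$. Let $x_k=x(t_k)$ and $T_k=t_{k+1}-t_k$, and let $w_k$ be the average of $w$ over $[t_k,t_{k+1}]$. Then $x_{k+1}=x_k+T_k(u_k+w_k)$.

For $T_k\equiv T$, no causal controller guarantees an error bound below $LT^2$ \citep[Proposition~2.1]{seeber2025}. The controller of that paper attains this bound. In suitable coordinates $\x=(z,q)$, its closed loop satisfies
\begin{equation}\label{eq:euler}
\x_{k+1}\in\x_k+\tau_k\F(\x_{k+1})
\end{equation}
with step sizes $\tau_k\equiv T$ and
\begin{equation}\label{eq:sta}
\F(z,q)=\begin{bmatrix}-k_1\spow{z}{1/2}+q\\ -k_2\spow{z}{0}+[-L,L]\end{bmatrix}.
\end{equation}

\subsection{Quasiconvex Lyapunov Functions and Variable Steps}

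In what follows, $\F:\RR^n\to2^{\RR^n}$ is upper semicontinuous with nonempty, compact, convex values.

\begin{defn}
A \emph{quasiconvex Lyapunov function} for $\F$ is a continuous, positive definite, radially unbounded function $V$ with convex sublevel sets that is locally Lipschitz outside the origin and satisfies
\begin{equation}\label{eq:lyap}
\zeta^{\mathrm T}\h<0\qquad\text{for all }\x\ne0,\ \h\in\F(\x),\ \zeta\in\partial V(\x).
\end{equation}
\end{defn}

Apart from radial unboundedness, these are the conditions on $V$ in \citep[Lemma~6.2]{seeber2025}. That lemma shows that $V$ decreases along \eqref{eq:euler} for each step size. Since the same $V$ serves all step sizes, it also decreases when they vary. This suggests the following property as the natural target of a converse.

\begin{defn}
A set-valued map $\F$ is \emph{unconditionally stable} if there is $\beta\in\mathcal{KL}$ such that
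\begin{equation}\label{eq:kl}
\|\x_k\|\le\beta(\|\x_0\|,\tau_0+\dots+\tau_{k-1})
\end{equation}
holds along every finite or infinite solution of \eqref{eq:euler} with arbitrary $\tau_k>0$. It is \emph{robustly} unconditionally stable if $\F_\delta(\x)=\co\F(\x+\delta(\x)\BB)$ is unconditionally stable for some margin $\delta$.
\end{defn}

The first goal is to decide when this property forces a quasiconvex Lyapunov function to exist. The second is to find the gains for which \eqref{eq:sta} has one.

\section{Necessity of Quasiconvex Lyapunov Functions}\label{sec:general}

The first theorem is a converse in the plane, and the second shows its limits. Both are proven in Section~\ref{sec:derivation}.

\begin{thm}\label{th:converse}
Let $n\le2$. Then $\F$ has a quasiconvex Lyapunov function if and only if it is robustly unconditionally stable. Moreover, for any $n$, an unconditionally stable $\F$ that is locally Lipschitz outside the origin is robustly unconditionally stable.
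\end{thm}

\begin{thm}\label{th:examples}
The following vector fields exist, and neither has a compact, convex neighborhood of the origin that is forward invariant under its flow. In particular, neither has a quasiconvex Lyapunov function.
\begin{enumerate}[(a)]
\item For each $n\ge3$, a homogeneous polynomial vector field of degree five on $\RR^n$ that is unconditionally stable.
\item A Lipschitz vector field on $\RR^2$ for which the flow, and \eqref{eq:euler} with any constant step size, are globally exponentially stable.
\end{enumerate}
\end{thm}

\begin{rem}
The field in item~(a) is explicit. Write $\x=(\y_1,\y_2)\in\RR^2\times\RR^{n-2}$ and $p_i=\|\y_i\|^2$, and let $R$ be the counterclockwise planar rotation by $\pi/2$. The field is
\begin{equation}\label{eq:example}
\f(\x)=\begin{bmatrix}(5p_1p_2-\|\x\|^4)\,\y_1+\|\x\|^4R\y_1\\ (7p_1p_2-\|\x\|^4)\,\y_2\end{bmatrix}.
\end{equation}
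The rotation term does not affect $p_1$ and $p_2$ along the flow, but it makes long implicit steps dissipative.
\end{rem}

\section{Exact Gain Bound for the Super-Twisting Loop}\label{sec:sta}

For $k_2\le L$, the map \eqref{eq:sta} has nonzero equilibria. Assume therefore $k_2>L>0$ and $k_1>0$, and set
\[
a=k_2-L,\qquad b=k_2+L,\qquad \mu=k_1^2/b^2.
\]
The decisive quantity is
\begin{equation}\label{eq:rho}
\rho=\frac{b}{k_1^2}\,e^{-I-J},\quad
I=\int_0^\infty\!\frac{2a\,ds}{(s+k_1)(s^2+k_1s+2a)},\quad
J=\int_0^{b/k_1}\!\frac{s\,ds}{s^2-k_1s+2b}.
\end{equation}
Extracting the logarithmic parts of both integrals and rescaling $s$ gives
\begin{equation}\label{eq:rho2}
\rho^2=\frac{b^2}{a(b+k_1^2)}\exp\left(-\int_0^\infty\!\frac{k_1^2\,d\sigma}{k_1^2\sigma(\sigma+1)+2a}-\int_0^1\!\frac{k_1^2\,d\sigma}{b\sigma^2+k_1^2(2-\sigma)}\right).
\end{equation}
Hence $\rho$ decreases continuously and strictly from $\sqrt{b/a}>1$ to $0$ as $k_1$ runs through $(0,\infty)$. Let $\kappa=\kappa(k_2,L)$ be the unique $k_1$ with $\rho=1$. Since $\rho<b/k_1^2$, one has $\kappa<\sqrt{k_2+L}$. The two theorems of this section are proven in Section~\ref{sec:analysis}.

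\begin{thm}\label{th:threshold}
Let $k_2>L>0$ and $k_1>0$. For $\F$ in \eqref{eq:sta}, the following are equivalent:
\begin{enumerate}[(a)]
\item $\F$ has a quasiconvex Lyapunov function;
\item $\F$ is unconditionally stable;
\item $k_1>\kappa$.
\end{enumerate}
If $k_1<\kappa$, then for every $T>0$ the inclusion \eqref{eq:euler} has a nonzero periodic solution with periodic step sizes in $(0,T]$. Nevertheless, $\dot\x\in\F(\x)$ is globally finite-time stable for all $k_1$ in a neighborhood of $\kappa$.
\end{thm}

\begin{rem}
Condition \eqref{eq:old} results from dropping the exponential factor in $\rho<1$. The following rounded values show the improvement, which no quasiconvex Lyapunov function can exceed.
\[
\begin{array}{c|ccc}
k_2/L&\to1&1.1&2\\\hline
\sqrt{(k_2+L)/L}&1.41&1.45&1.73\\
\kappa/\sqrt L&1.19&1.02&0.66
\end{array}
\]
The bound $\kappa$ is not claimed to be necessary for stability with a constant step size.
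\end{rem}

Now consider \eqref{eq:plant} with aperiodic sampling, where $T_k$ is known at time $t_k$. Substituting $T_k$ for $T$ in the explicit law of \cite{seeber2025} is not enough. Near the origin, this gives $u_k=v_k-2x_k/T_k$ and $v_{k+1}=v_k-x_k/T_k$. For $w=0$, it follows that $v_{k+2}=(1-T_k/T_{k+1})v_{k+1}$. Intervals that alternate with ratio $3$ thus make the origin unstable for all gains.

Instead, take as step size the distance $\tau_k=(T_{k-1}+T_{k-2})/2$ between the midpoints of the last two intervals. For $k\ge2$ and arbitrary $u_0,u_1,z_2,v_2$, define
\begin{subequations}\label{eq:controller}
\begin{align}
z_{k+1}&=z_k+\tau_k\bigl(-k_1\spow{z_{k+1}}{1/2}+v_{k+1}+w_{k-1}\bigr),\\
v_{k+1}&\in v_k-\tau_kk_2\spow{z_{k+1}}{0},\\
u_k&=v_{k+1}+(z_{k+1}-x_k)/T_k.
\end{align}
\end{subequations}
Here $w_{k-1}=(x_k-x_{k-1})/T_{k-1}-u_{k-1}$ is reconstructed as in \citep{su2000}, and $z_k$ is stored as a controller state as in \citep{zapf2026}. Eliminating $v_{k+1}$ leaves a strictly monotone scalar inclusion for $z_{k+1}$ with a unique solution. For $T_k\equiv T$ and $k\ge3$, one finds $z_k=x_k-T(w_{k-1}+v_k)$ and $u_k=-k_1\spow{z_{k+1}}{1/2}+2v_{k+1}-v_k$, which is the controller of \cite{seeber2025}.

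\begin{thm}\label{th:controller}
Let $k_2>L>0$ and $k_1,T>0$. Consider the loop \eqref{eq:plant}, \eqref{eq:controller} with $L$-Lipschitz disturbances and sampling sequences satisfying $0<T_k\le T$ and $t_k\to\infty$.
\begin{enumerate}[(a)]
\item If $\rho<1$, then for every such disturbance and sampling sequence and all initial values there is $K$ such that $z_k=0$ and $v_k=-w_{k-2}$ for $k\ge K$, and $|x(t)|\le LT^2$ for $t\ge t_K$.
\item If $(1-a\mu)\rho>1$, then there are such a disturbance, sampling sequence and initial values for which $|x_k|>1.05\,LT^2$ infinitely often.
\end{enumerate}
\end{thm}

\begin{rem}
The accuracy in item~(a) is optimal for this class of sampling sequences, because the class contains $T_k\equiv T$. The gains between the two conditions are not settled here. This gap closes as $k_2\to L$, and for $k_2=1.1L$ it lies within $0.99<k_1/\sqrt L<1.02$. Note also that $u_k$ can be large when a short interval follows a long one.
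\end{rem}

\section{Derivation of the Converse and the Counterexamples}\label{sec:derivation}

Read backward in time, a step of \eqref{eq:euler} is explicit: the predecessors of $\x$ are the points $\x-\tau\h$ with $\tau>0$ and $\h\in\F(\x)$. The analysis uses functions that increase along these rays but need not be quasiconvex.

\begin{defn}
A continuous, positive definite, radially unbounded function $W$ is a \emph{certificate} for a set-valued map $\G$ if, for each compact $\A\subset\RR^n\setminus\{0\}$, there is $\varepsilon>0$ with
\begin{equation}\label{eq:cert}
\|\h\|\ge\varepsilon,\qquad W(\x-\tau\h)\ge W(\x)+\varepsilon\min\{\tau,1\}
\end{equation}
for all $\x\in\A$, $\h\in\G(\x)$ and $\tau\ge0$.
\end{defn}

\subsection{The Planar Converse}

Two lemmas relate certificates to stability in any dimension; see Appendices~\ref{ap:direct} and~\ref{ap:converse}. The first is a uniform version of \citep[Lemma~6.2]{seeber2025}. The second adapts the exponentially weighted construction of \cite{teel2000} to backward steps.

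\begin{lem}\label{lem:direct}
A map that has a certificate is unconditionally stable. A quasiconvex Lyapunov function for $\F$ is a certificate for $\F_\delta$ for some margin $\delta$.
\end{lem}

\begin{lem}\label{lem:converse}
Let $\G$ have nonempty, compact, convex values, be locally Lipschitz outside the origin, and be unconditionally stable. Then there are a margin $\eta$ and a certificate $W$ for $\x\mapsto\G(\x)+\eta(\x)\BB$ such that $W$ is locally Lipschitz outside the origin and
\begin{equation}\label{eq:exp}
W(\x-\tau\h)\ge e^\tau W(\x)\qquad\text{for all }\x\ne0,\ \h\in\G(\x),\ \tau\ge0.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
By Lemma~\ref{lem:direct}, a quasiconvex Lyapunov function implies robust unconditional stability. The last assertion follows from both lemmas with $\G=\F$, since local Lipschitz continuity gives $\F_\delta\subseteq\F+\eta\BB$ for a small margin $\delta$. It remains to construct $V$ when $n\le2$ and $\F_\delta$ is unconditionally stable.

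\emph{Step 1: a Lipschitz enlargement,} as in \citep{clarke1998}. Take a smooth, locally finite partition of unity $(\psi_i)$ on $\RR^n\setminus\{0\}$ such that $\psi_i$ is supported in a closed ball $B_i\not\ni0$ of diameter at most $\min_{B_i}\delta$. Set
\[
\G(\x)=\sum_i\psi_i(\x)\co\F(B_i)\quad\text{for }\x\ne0,\qquad \G(0)=\F(0).
\]
Then $\F\subseteq\G\subseteq\F_\delta$, and Lemma~\ref{lem:converse} applies to $\G$. Let $W$ and $\eta$ be as in that lemma.

\emph{Step 2: the sets $K_c=\{W\le c\}$ are connected.} The minimum-norm selection of $\G$ is continuous outside the origin. Each nonzero point therefore starts a $C^1$ solution of $\dot\x\in\G(\x)$, which can be continued forever or until it reaches the origin, provided it stays bounded. Along it, \eqref{eq:exp} gives
\[
W(\x(t-\tau))=W(\x(t)-\tau\dot\x(t))+o(\tau)\ge(1+\tau)W(\x(t))+o(\tau),
\]
so that
\begin{equation}\label{eq:flow}
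W(\x(t))\le e^{-t}W(\x(0)).
\end{equation}
Thus each point of $K_c$ is joined to the origin within $K_c$.

\emph{Step 3: convexification.} Define
\[
V(\x)=\min\{c\ge0:\x\in\co K_c\}.
\]
The minimum exists by compactness and Carath\'eodory's theorem, and $\{V\le c\}=\co K_c$. Every ball containing $K_c$ contains $\co K_c$, and $V\le W$. Hence $V$ is quasiconvex, positive definite, radially unbounded and continuous at the origin.

Fix a closed ball $\A\not\ni0$ and $c_0>0$ with $V\ge2c_0$ on $\A$. Each $\x\in\A$ is a convex combination of finitely many points $\y_i\in K_{V(\x)}$. Translating all of them by $\mathbf d$ gives $V(\x+\mathbf d)\le\max_iW(\y_i+\mathbf d)$. As $\max\{W,c_0\}$ is Lipschitz on bounded sets, $V$ is Lipschitz on $\A$.

Next, move those $\y_i$ with $W(\y_i)=V(\x)$ along the solutions of Step~2 for a short time $t$. By \eqref{eq:flow}, the new convex combination $\x'$ satisfies $V(\x')\le e^{-t}V(\x)$. Also $\|\x'-\x\|\le Mt$, where $M$ bounds $\G$ on $\{c_0\le W\le\max_\A W\}$. Consequently,
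\begin{equation}\label{eq:grad}
\|\nabla V(\x)\|\ge2c_0/M
\end{equation}
at all points of $\A$ where $V$ is differentiable.

\emph{Step 4: $V$ does not decrease along backward steps.} Let $\x\ne0$, $\h\in\G(\x)+\eta(\x)\BB$ and $\tau>0$, and suppose that $c=V(\x-\tau\h)<V(\x)$. The line $\x+\RR\h$ then meets $\co K_c$. It also meets $K_c$. This is trivial for $n=1$. For $n=2$, the connected set $K_c$ would otherwise lie in one open half-plane bounded by the line, and so would its convex hull.

Hence $\x-\tau'\h\in K_c$ for some $\tau'\in\RR$. If $\tau'\le0$, then $\x$ lies between two points of $\co K_c$, and $V(\x)\le c$. If $\tau'>0$, then \eqref{eq:cert} gives $V(\x)\le W(\x)\le W(\x-\tau'\h)\le c$. Both contradict $c<V(\x)$. Therefore $V(\x-\tau\h)\ge V(\x)$.

\emph{Step 5: strict decrease.} At a point $\x\in\A$ of differentiability, Step~4 with $\tau\to0$ and \eqref{eq:grad} give, for all $\h\in\G(\x)$,
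\[
\nabla V(\x)^{\mathrm T}\h\le-\eta(\x)\|\nabla V(\x)\|\le-\frac{2c_0}{M}\min_\A\eta<0.
\]
The set $\partial V(\x)$ is the convex hull of the limits of nearby gradients \citep[Theorem~2.5.1]{clarke1983}, and $\G\supseteq\F$ is continuous on $\A$. So \eqref{eq:lyap} holds in the interior of $\A$, and $\A$ was arbitrary.
\end{proof}

\subsection{The Counterexamples}

\begin{proof}[Proof of Theorem~\ref{th:examples}, item (a)]
For the field \eqref{eq:example}, define
\[
W=\max\Bigl\{W_0,\frac{p_2}{100}\Bigr\},\qquad W_0=\min\Bigl\{p_1,\frac{p_1^2}{4p_2}\Bigr\},
\]
where the last fraction is read as $\infty$ if $p_2=0$. This function is continuous, positive definite and homogeneous of degree two. It will be shown that
\begin{equation}\label{eq:exineq}
W(\x-\tau\f(\x))\ge\Bigl(1+\frac{\tau\|\x\|^4}{18}\Bigr)W(\x).
\end{equation}
Then $\f$ has no nonzero zeros and $W$ is a certificate, so Lemma~\ref{lem:direct} yields unconditional stability.

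By homogeneity, let $p_1+p_2=1$. Put $A=5p_1p_2-1\le\frac14$ and $D=7p_1p_2-1\in[-1,\frac34]$. The backward step multiplies $p_2$ by $(1-\tau D)^2$ and $p_1$ by
\[
\Pi=(1-\tau A)^2+\tau^2\ge1-2\tau A+\tau^2.
\]
If $p_2\ge5p_1$, then $W=p_2/100$ and $D\le-\frac1{36}$, which gives \eqref{eq:exineq}. Otherwise $W=W_0$, and both entries of the minimum at the new point must be bounded from below.

The first entry is $\Pi p_1$. If $3p_2\le p_1$, then $A\le-\frac1{16}$ and $\Pi p_1\ge(1+\frac\tau8)W_0$. If $3p_2>p_1$, then $p_1\ge\frac43W_0$ and
\[
\Pi p_1\ge\tfrac43\bigl(1-\tfrac\tau2+\tau^2\bigr)W_0=\bigl(1+\tfrac23\tau+\tfrac13(1-2\tau)^2\bigr)W_0.
\]
For the second entry, it suffices to show $\Pi\ge(1+\frac\tau4)|1-\tau D|$. If $\tau D\le1$, the difference of the two sides is at least $\tau(D-2A-\frac14)+\tau^2(1+\frac D4)$. This is nonnegative because $D-2A=1-3p_1p_2\ge\frac14$. If $\tau D>1$, then $\tau>\frac43$, so both factors on the right are below $\tau$, while $\Pi\ge\tau^2$. This proves \eqref{eq:exineq}.

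Now suppose that a compact, convex, forward invariant neighborhood of the origin exists. The field commutes with rotations of $\y_1$ and orthogonal maps of $\y_2$. Intersecting all images of the neighborhood under these maps gives another such neighborhood $\Omega$, which has these symmetries. By convexity, $\Omega$ contains with each point all points having smaller $p_1$ and $p_2$. At a boundary point with $p_1=p_2$, however, $\dot p_1=2p_1^3>0$ and $\dot p_2=6p_1^3>0$. Invariance then makes this point interior, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:examples}, item (b)]
Let $S=\{\x\in\RR^2:x_1<-|x_2|\}$. Choose $W$ smooth outside the origin and positively homogeneous of degree one, such that $W(\x)\ge\|\x\|$ with equality outside $S$, and such that $\{W\le1\}$ is not convex. Let $\sigma>0$ be a smooth function of the polar angle $\theta$ that equals $1$ for $x_1\ge0$ and $\varepsilon$ on $S$. Define
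\[
\f(\x)=\sigma(\theta)\bigl(\|\x\|R\nabla W(\x)-\gamma\x\bigr),\qquad\f(0)=0,
\]
with $\gamma,\varepsilon>0$ chosen below. This field is Lipschitz. Along its flow, $\dot W=-\gamma\sigma W$ and $\dot\theta=\sigma W/\|\x\|\ge\sigma$, so the flow is exponentially stable.

Let $\Omega$ be a compact, convex, invariant neighborhood of the origin, scaled so that $\max_\Omega W=1$. It contains a full turn of the trajectory from a maximizer, and hence contains $\{W\le e^{-2\pi\gamma}\}$. Thus $\co\{W\le e^{-2\pi\gamma}\}\subseteq\{W\le1\}$. Fix $\gamma$ so small that this is false.

A backward step $\x\mapsto\x-\tau\f(\x)$ turns clockwise by an angle in $(0,\pi)$. Along its ray, the ratio of radial velocity to tangential speed increases from a value of at least $-C$, where $C=\max\|\nabla W\|$. So $\ln\|\x\|$ drops by at most $C$ times the angle. A run of consecutive backward steps from points of $S$ covers an angle below $3\pi/2$. It therefore divides $W$ by at most a constant $M$ that is independent of $\tau$ and $\varepsilon$. A step from outside $S$ multiplies $W$ by at least $\max\{1+\gamma\tau\sigma,\tau\sigma\}$.

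Choose $\varepsilon$ so small that, for $\tau\le2M$, steps from $S$ multiply $W$ by at least $1+\gamma\varepsilon\tau/2$. This is possible by Taylor's formula, and it gives exponential stability for constant $\tau\le2M$. For constant $\tau>2M$, any two runs are separated by a step from the half-plane $x_1\ge0$. This step multiplies $W$ by at least $2M$ and outweighs the loss in one run. The runs have bounded length for fixed $\tau$, so $W$ again grows exponentially backward in time.
\end{proof}

\section{Stability Analysis of the Super-Twisting Loop}\label{sec:analysis}

Let $\F$ be given by \eqref{eq:sta}. Solutions of \eqref{eq:euler} are preserved by a change of sign and by the scaling $(z,q,\tau)\mapsto(\lambda^2z,\lambda q,\lambda\tau)$ with $\lambda>0$. For $z>0$, the continuous-time loop reads
\begin{equation}\label{eq:half}
\dot z=q-k_1\sqrt z,\qquad\dot q=-m,\qquad m\in[a,b].
\end{equation}
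Given $z_0\ge0$ and $q_0>k_1\sqrt{z_0}$, the \emph{extremal arc} from $(z_0,q_0)$ is the solution that uses $m=a$ until $\dot z=0$, and then $m=b$ until $z=0$. It is a majorant trajectory of the kind used in continuous time \citep{levant1998,seeber2018}.

Variable steps allow one further move. For $z\ge0$, let
\begin{equation}\label{eq:P}
P(z,q)=\tfrac12\bigl(\sqrt{q^2+4bz}-q\bigr),\qquad\text{so that}\qquad P^2+qP=bz.
\end{equation}
If $z>0$, a single step of size $z/P$ leads from $(z,q)$ to $(0,-P)$, because $(-P,-b)\in\F(0,-P)$. Call this the \emph{closing step}.

\subsection{The Variable-Step Inclusion}

Three lemmas are needed; see Appendices~\ref{ap:arc} to~\ref{ap:gauge}. The first identifies $\rho$ as the value of $P$ at the best point for a closing step.

\begin{lem}\label{lem:arc}
Each extremal arc has a unique \emph{critical point} $(z_*,q_*)$ with $z_*>0$ and $\dot z=-b\sqrt{z_*}/k_1$.
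\begin{enumerate}[(a)]
\item Up to that point, $\dot z$ strictly decreases, and the maximum of $z$ is $e^{2J}z_*$.
\item At that point, $P=-\dot z$, $z_*=\mu P^2$ and $P\ge\rho q_0$, with equality if $z_0=0$.
\item Beyond that point, $P$ strictly decreases, and $z<\mu P^2$ as long as $z>0$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:approx}
Let $\x(t)$, $t\in[0,\bar t]$, be an initial part of an extremal arc with $z(\bar t)>0$. For $h>0$, define
\begin{equation}\label{eq:small}
q_{k+1}=q_k-hm_k,\qquad z_{k+1}+hk_1\spow{z_{k+1}}{1/2}=z_k+hq_{k+1},
\end{equation}
starting from a point with $z\ge0$ that tends to $\x(0)$ as $h\to0$. Let $m_k\in[a,b]$ equal the arc's value of $m$ at time $kh$, except for a bounded number of indices. Then $(z_k,q_k)-\x(kh)\to0$ uniformly for $kh\le\bar t$. For small $h$, these points have $z_k>0$ for $k\ge1$, and hence solve \eqref{eq:euler}.
\end{lem}

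\begin{lem}\label{lem:gauge}
If $\rho<1$, then $\F$ has a quasiconvex Lyapunov function with $V(\lambda^2z,\lambda q)=\lambda V(z,q)$ for all $\lambda>0$.
\end{lem}

\begin{rem}
The level sets of this function have their corners off the axis $z=0$. The function in \citep[Lemma~6.4]{seeber2025} has a corner at $(0,1)$, where $(0,3)\in\partial V$ and $(1,b)\in\F$, so it does not literally satisfy \eqref{eq:lyap} there. Under \eqref{eq:old}, Lemma~\ref{lem:gauge} supplies a function that does.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Lemmas~\ref{lem:gauge} and~\ref{lem:direct} give (c)$\Rightarrow$(a)$\Rightarrow$(b). Now let $\rho\ge1$. By Lemmas~\ref{lem:arc} and~\ref{lem:approx}, small steps lead from $(0,1)$ to points where $P$ is arbitrarily close to $\rho$. The closing step then completes a half-turn that ends at $(0,-P)$. By symmetry and scaling, infinitely many half-turns can be concatenated, with approximation errors so small that each starts with $|q|\ge\frac12$. Each takes time at least $1/(2b)$, so \eqref{eq:kl} fails. This proves (b)$\Rightarrow$(c).

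If $\rho>1$, then $P$ rises along the small steps from $P(0,1)=0$ to a value above $1$. Shorten the first step that reaches $P\ge1$ to a size $\tau\in(0,h]$. Its endpoint depends continuously on $\tau$. It keeps $z>0$, because $z_k+\tau q_k-m_k\tau^2$ is concave in $\tau$, nonnegative at $0$ and positive at $h$. Some $\tau$ therefore gives $P=1$, and the closing step ends at $(0,-1)$. Repetition with alternating signs yields a periodic solution, and scaling brings its steps into $(0,T]$.

Finally, consider continuous time. For $z>0$, use $-q$ as the independent variable in \eqref{eq:half}. Then
\[
-\frac{dz}{dq}\le\max\Bigl\{\frac{q-k_1\sqrt z}{a},\frac{q-k_1\sqrt z}{b}\Bigr\},
\]
with equality on extremal arcs. The right side is nonincreasing in $z$, so the comparison principle applies. Let the extremal arc from $(0,1)$ end at $(0,-\rho_c)$. Every solution from $(0,1)$ then returns to $z=0$ with $|q|\le\rho_c$, within time $(1+\rho_c)/a$. Moreover, $\dot z\le q$ and $\dot q\le-a$ for $z>0$ show, together with symmetry, that all solutions reach $z=0$ and that none leaves the origin. By scaling, $\rho_c<1$ thus implies global finite-time stability.

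At the end of the arc, $P=\rho_c$. By Lemma~\ref{lem:arc}(c), $\rho_c$ is at most the value of $P$ at any point beyond the critical one. For $k_1=\kappa$, that value is below $\rho=1$. By continuous dependence, this remains true for nearby $k_1$.
\end{proof}

\subsection{Aperiodic Sampling}

Put $q_k=v_k+w_{k-2}$. The averages $w_{k-1}$ and $w_{k-2}$ differ from $w(t_{k-1})$ by at most $LT_{k-1}/2$ and $LT_{k-2}/2$, respectively. Hence $|w_{k-1}-w_{k-2}|\le L\tau_k$, and $(z_k,q_k)$ solves \eqref{eq:euler}, \eqref{eq:sta}. The plant state satisfies
\begin{equation}\label{eq:x}
x_{k+1}=z_{k+1}+T_k(q_{k+1}+w_k-w_{k-1}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:controller}]
For item~(a), let $V_k=V(z_k,q_k)$ with $V$ from Lemma~\ref{lem:gauge}. It is a certificate by Lemma~\ref{lem:direct}. Scaling to $V_k=1$ and applying \eqref{eq:cert} on $\{\frac12\le V\le1\}$ gives $\varepsilon\in(0,\frac12]$ with
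\begin{equation}\label{eq:decrease}
V_k-V_{k+1}\ge\varepsilon\min\{\tau_k,V_k\}.
\end{equation}
By homogeneity, there is $C\ge1$ such that $\tau_k\ge CV_k$ implies $|z_k+\tau_kq_k|\le a\tau_k^2$, which forces $z_{k+1}=0$.

If $T_{k-1}<2CV_k$ held for all $k$, then \eqref{eq:decrease} would give $V_k-V_{k+1}\ge\varepsilon T_{k-1}/(2C)$, contradicting $t_k\to\infty$. So $T_{k-1}\ge2CV_k$ for some $k$. Both $\tau_k$ and $\tau_{k+1}$ are at least $T_{k-1}/2$. Thus $z_{k+1}=z_{k+2}=0$, and consequently $q_{k+2}=0$. By \eqref{eq:decrease}, the state remains zero from $K=k+2$ on.

For $j\ge K-1$, it follows that $u_j=-w_{j-1}-x_j/T_j$. For $\sigma\in[0,T_j]$, this gives
\[
x(t_j+\sigma)=\Bigl(1-\frac{\sigma}{T_j}\Bigr)x_j+\int_{t_j}^{t_j+\sigma}\bigl(w(t)-w_{j-1}\bigr)\,dt.
\]
The integral is bounded in modulus by $L\sigma(T_{j-1}+\sigma)/2\le(\sigma/T_j)LT^2$. Taking $\sigma=T_j$ shows $|x_j|\le LT^2$ for $j\ge K$, and the same formula then gives the bound for all $t\ge t_K$.

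For item~(b), choose $\lambda>1$ with $(1-a\mu\lambda)\rho>\lambda$. By scaling, assume $T=2\mu\lambda$. The sampling instants and the disturbance are constructed one half-turn at a time. Suppose they are fixed up to $t_{k-1}$, with $\dot w=L$ on the last interval, and that $(z_k,q_k)=(0,Q)$ with $Q\ge1$. For $k=2$, this is arranged by the initial values.

Let the next intervals have a small length $h$, and keep $\dot w=L$. As $h\to0$, the step size $\tau_k$ tends to $T_{k-2}/2\le\mu\lambda$. This step gives $q_{k+1}=Q-a\tau_k>0$ and $z_{k+1}+\tau_kk_1\sqrt{z_{k+1}}=\tau_kq_{k+1}$. Its endpoint thus tends to a point with $q\ge1-a\mu\lambda$ and $q>k_1\sqrt z$. The following steps have size $h$. Switching to $\dot w=-L$ at a suitable sampling instant changes $m$ from $a$ to $b$, with one intermediate step. By Lemma~\ref{lem:approx}, the sequence then follows the extremal arc from the limit point.

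At the critical point of this arc, $P\ge(1-a\mu\lambda)\rho>\lambda$. Afterward, $P$ either falls to $\lambda$ while $z>0$, or stays above $\lambda$ as $z\to0$. In both cases, by Lemma~\ref{lem:arc}(c), the arc contains a point with $P>1$ and $0<z/P<\mu\lambda$. For small $h$, a nearby point $(z_j,q_j)$ has the same properties. Set
\[
T_{j-1}=2z_j/P(z_j,q_j)-h\in(0,T),
\]
with $\dot w=-L$ on this interval. Step $j$ is then the closing step, and the initial situation recurs with opposite signs. Each half-turn takes time at least $1/b$, so $t_k\to\infty$.

By Lemma~\ref{lem:arc}, the maximum of $|z|$ on each arc exceeds $e^{2J}\mu\lambda^2$. From $\rho>1$ one has $B:=b/k_1^2>e^J>1$, and therefore
\[
J=\int_0^1\frac{\sigma\,d\sigma}{\sigma^2+(2-\sigma)/B}\ge\int_0^1\frac\sigma2\,d\sigma=\frac14.
\]
Using $b>2L$,
\[
\frac{e^{2J}\mu\lambda^2}{LT^2}=\frac{b}{4L}\,Be^{2J}>\frac12e^{3/4}>1.05.
\]
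Near the maximum, \eqref{eq:x} gives $x_k=z_k+O(h)$. Choosing $h$ small enough in each half-turn completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the plane, quasiconvex Lyapunov functions were shown to characterize robust stability of the implicit Euler method with variable steps. In higher dimensions, or with constant steps, they are sufficient but not necessary. For the super-twisting loop, $k_1>\kappa$ with $k_2>L$ is the exact limit of the method, and it also secures optimal accuracy under aperiodic sampling with known intervals. The exact gain bound for the aperiodic controller and its extension to saturated actuators remain open. So does the question of whether nonconvex certificates enlarge the admissible gains of third-order sliding mode loops.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:direct}}\label{ap:direct}

A certificate $W$ is nonincreasing along solutions, which gives uniform global stability. Let $0<c<d$, and take $\varepsilon$ from \eqref{eq:cert} for $\A=\{c\le W\le d\}$. A step with both ends in $\A$ has size at most $\bar\tau=\max\{1,\operatorname{diam}(\A)/\varepsilon\}$, so it lowers $W$ by at least $\varepsilon\tau_k/\bar\tau$. Hence $W(\x_0)\le d$ implies $W(\x_k)<c$ once the elapsed time exceeds $d\bar\tau/\varepsilon$. This is uniform global attractivity. The two properties yield a $\mathcal{KL}$ bound by the standard construction in \citep[Proposition~2.5]{lin1996}.

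Now let $V$ be a quasiconvex Lyapunov function and $\A$ an annulus. By \eqref{eq:lyap}, compactness and upper semicontinuity, there are $r,\varepsilon>0$ with
\[
\zeta^{\mathrm T}\h\le-\varepsilon\qquad\text{for }\x\in\A,\ \h\in\co\F(\x+r\BB),\ \zeta\in\partial V(\x+r\BB).
\]
These vectors $\h$ are bounded, and they are bounded away from zero because $\zeta$ is bounded. The mean value theorem \citep[Theorem~2.3.7]{clarke1983} gives $\tau_0>0$ with $V(\x-\tau\h)\ge V(\x)+\varepsilon\tau$ for $\tau\le\tau_0$. For $\tau>\tau_0$, quasiconvexity gives $V(\x-\tau_0\h)\le\max\{V(\x),V(\x-\tau\h)\}$, so $V(\x-\tau\h)\ge V(\x)+\varepsilon\tau_0$. Any margin that lies below $r$ on each annulus is therefore suitable. \qed

\subsection{Proof of Lemma~\ref{lem:converse}}\label{ap:converse}

Every $\beta\in\mathcal{KL}$ satisfies $\beta(s,t)\le\theta_1(\theta_2(s)e^{-t})$ for some $\theta_1,\theta_2\in\mathcal K_\infty$ \citep[Proposition~7]{sontag1998}. Hence there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that every solution $\x_0,\dots,\x_N$ for $\G$ with total time $t$ satisfies
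\begin{equation}\label{eq:alpha}
\alpha_1(\|\x_N\|)\le e^{-2t}\alpha_2(\|\x_0\|).
\end{equation}
Replacing $\alpha_2(s)$ by its average over $[s,2s]$ makes it $C^1$ for $s>0$.

Assign the cost $e^{-t}\alpha_2(\|\x_0\|)$ to such a solution, allowing $N=0$. Let $W(\x)$ be the infimum of the costs of all solutions ending at $\x$. By \eqref{eq:alpha}, each cost is at least $e^t\alpha_1(\|\x\|)$. Thus $\alpha_1(\|\x\|)\le W(\x)\le\alpha_2(\|\x\|)$. Appending one step to a solution proves \eqref{eq:exp}.

Let $\x$ range over a compact set not containing the origin. Only costs up to $\alpha_2(\|\x\|)$ matter. For these, $t$ is at most some constant $\bar t$, and so $\|\x_0\|$ is bounded as well. Applying \eqref{eq:alpha} to initial and final parts of the solution confines all its points to a fixed compact set not containing the origin. Let $\Lambda$ be a Lipschitz constant of $\G$ on a neighborhood of that set.

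For $\x'$ near $\x$, construct a solution backward from $\x'$ with the same step sizes, always taking the element of $\G$ nearest to the original one. Each step enlarges the distance by a factor of at most $1+\Lambda\tau_k$, so $\|\x_k'-\x_k\|\le e^{\Lambda\bar t}\|\x'-\x\|$. It follows that $W(\x')\le W(\x)+C\|\x'-\x\|$ with a uniform constant $C$. Hence $W$ is locally Lipschitz outside the origin.

It remains to find $\eta$. Fix an annulus $\A$, put $c=\min_\A W$, and consider $\x\in\A$ and $\h\in\G(\x)$. By \eqref{eq:exp}, $\h\ne0$, so $\|\h\|\ge2r$ for some $r>0$ by compactness. Let $\|\mathbf e\|\le r$. Radial unboundedness gives $\bar\tau$ with $W(\x-\tau(\h+\mathbf e))\ge W(\x)+1$ for $\tau\ge\bar\tau$. For $\tau\le\bar\tau$, all points involved lie in a ball on which $\max\{W,c/2\}$ has a Lipschitz constant $\Lambda'$. By \eqref{eq:exp},
\[
\max\{W(\x-\tau(\h+\mathbf e)),c/2\}\ge W(\x)+\tau(c-\Lambda'\|\mathbf e\|).
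\]
Thus \eqref{eq:cert} holds for any margin $\eta$ below $\min\{r,c/(2\Lambda')\}$ on each annulus. \qed

\subsection{Proof of Lemma~\ref{lem:arc}}\label{ap:arc}

Let $s=\dot z/\sqrt z=q/\sqrt z-k_1$ and $N_m(s)=s^2+k_1s+2m$. From \eqref{eq:half},
\[
\dot s=-\frac{N_m(s)}{2\sqrt z},\qquad
\ddot z=-m-\frac{k_1s}{2},\qquad
\frac{d\ln\sqrt z}{ds}=-\frac{s}{N_m(s)},
\]
and $d\ln q/ds=2m/((s+k_1)N_m(s))$ while $s\ge0$. One has $N_a\ge2a$ for $s\ge0$, and $N_b\ge b$ for $-b/k_1\le s\le0$. So $s$ decreases from its initial value in $(0,\infty]$ through $0$ to $-b/k_1$, which it crosses exactly once. Until then, $\ddot z<0$.

Integration gives $q\ge q_0e^{-I}$ at $s=0$, with equality if $z_0=0$. There, $z$ is maximal and $\sqrt z=q/k_1$. From $s=0$ to $s=-b/k_1$, the value of $\sqrt z$ is multiplied by $e^{-J}$. This proves item~(a), together with $b\sqrt{z_*}/k_1\ge\rho q_0$ and equality for $z_0=0$.

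With $p=P/\sqrt z$, equation \eqref{eq:P} reads $s=b/p-p-k_1$. Hence $p$ is a decreasing function of $s$, and $p=b/k_1$ at $s=-b/k_1$. This proves item~(b). Beyond the critical point, $p>b/k_1$, which means $z<\mu P^2$. Differentiating \eqref{eq:P} with $m=b$ gives
\[
(2P+q)\dot P=b(P+\dot z)=b\sqrt z\,(b/p-k_1)<0.
\]
Since $2P+q>0$, item~(c) follows. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}\label{ap:approx}

The error in $q$ tends to zero uniformly. As $\dot z$ is uniformly continuous, the samples $z(kh)$ satisfy the second equation of \eqref{eq:small} up to a uniform residual $o(h)$. The map $y\mapsto y+hk_1\spow{y}{1/2}$ does not decrease distances. The error in $z$ therefore grows by at most $o(h)$ per step, and it tends to zero uniformly.

Choose $t'\in(0,\bar t]$ such that $q>0$ on $[0,t']$. For small $h$ and $0<kh\le t'$, induction in \eqref{eq:small} gives $z_k>0$. On $[t',\bar t]$, the function $z(t)$ has a positive minimum, so $z_k>0$ follows from uniform convergence. \qed

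\subsection{Proof of Lemma~\ref{lem:gauge}}\label{ap:gauge}

Regard $\rho$ as a function of $(k_1,a,b)$, and choose $\tilde k_1<k_1$ with $\rho(\tilde k_1,a,b)<1$. By \eqref{eq:rho2}, $\rho\to\infty$ as $b\to\infty$. Hence there is $\tilde b>b$ such that $r=\rho(\tilde k_1,a,\tilde b)$ satisfies
\begin{equation}\label{eq:r}
\tfrac12<r<1,\qquad k_1^2(1-r)<br^2.
\end{equation}
Write the extremal arc for $(\tilde k_1,a,\tilde b)$ from $(0,1)$ to its critical point as $z=g(q)$, $q\in[q_*,1]$. On it,
\[
g'(q)=-(q-\tilde k_1\sqrt z)/\tilde m,
\]
where $\tilde m=a$ on the rising part and $\tilde m=\tilde b$ on the falling part. By Lemma~\ref{lem:arc}, $g$ is $C^1$ and concave, with $g'(q_*)=r/\tilde b$ and $\sqrt{z_*}=\tilde k_1r/\tilde b$. Extend $g$ to $q<q_*$ by its tangent, which by \eqref{eq:P} is $g(q)=r(q+r)/\tilde b$. Then $g$ is positive exactly on $(-r,1)$. The set
\[
\Omega=\{(z,q):|q|\le1,\ -g(-q)\le z\le g(q)\}
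\]
is a compact, convex neighborhood of the origin. The even, concave function $g(q)+g(-q)$ is positive at $r$ and negative at $1$. Let $q_c\in(r,1)$ be its zero. The boundary of $\Omega$ consists of $\Gamma=\{(g(q),q):|q|\le q_c\}$ and $-\Gamma$.

The outer normal on $\Gamma$ is $\nu=(1,-g'(q))$. It satisfies $\nu^{\mathrm T}\h<0$ for all $\h\in\F(z,q)$, as the following three cases show.
\begin{itemize}
\item If $z>0$, then $\nu^{\mathrm T}\h<q-\tilde k_1\sqrt z+mg'(q)$ with $m\in[a,b]$. On the arc, the right side equals $(q-\tilde k_1\sqrt z)(1-m/\tilde m)\le0$. On the tangent, it is at most $q+r-\tilde k_1\sqrt z=\tilde bz/r-\tilde k_1\sqrt z$, which is nonpositive because $z\le z_*$.
\item If $z=0$, then $q=-r$ and $\nu^{\mathrm T}\h\le-r+br/\tilde b<0$.
\item If $z<0$, then $q<-r$ and $|z|\le(1-r)/b$. By \eqref{eq:r}, the first component $q+k_1\sqrt{|z|}$ of $\h$ is negative. The second component is positive, and so is $g'(q)$.
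\end{itemize}
Moreover, $\nu^{\mathrm T}(2z,q)>0$ on $\Gamma$. On the arc, this product equals $z(s^2+\tilde k_1s+2\tilde m)/\tilde m$ with $s=q/\sqrt z-\tilde k_1$, which is positive by Appendix~\ref{ap:arc}. On the tangent, it equals $r(q+2r)/\tilde b>0$. By symmetry, both inequalities also hold on $-\Gamma$.

For $(z,q)\ne0$, the curve $\lambda\mapsto(\lambda^2z,\lambda q)$ therefore crosses the boundary of $\Omega$ exactly once. As in the implicit Lyapunov function method of \cite{polyakov2015}, define $V$ by requiring that $(z/V^2,q/V)$ lie on this boundary, and set $V(0)=0$. This function has the stated homogeneity, and it is positive definite and radially unbounded. Its sublevel sets are linear images of $\Omega$ and hence convex.

By the implicit function theorem, near each point of $\{V=1\}$ the function $V$ is the maximum of at most two $C^1$ functions. Their gradients are positive multiples of the outer normals of $\pm\Gamma$. This gives local Lipschitz continuity and \eqref{eq:lyap} on $\{V=1\}$. Homogeneity extends both to all nonzero points and gives continuity at the origin. \qed

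\end{document}
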